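# One-step pilot composite quantile regression: a corrected limit theorem with an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Hao and Chen (2025) fit composite quantile regression on a pilot sample of size $n$, update the fit once using all $N$ observations, and state that the result has the limit law of the full-sample estimator. As printed, their theorem is false. The update has the wrong sign, the bandwidth needs a lower bound, and the kernel bias must be $o(\sqrt{n/N})$, which the stated smoothness does not ensure. We give a counterexample for each point. We then prove the corrected theorem for i.i.d. data with centred covariates having three moments, an error density with bounded derivative that is positive at the quantiles, and $\sqrt N\ll n\ll N$. When the pilot is selected independently of the errors, as the original proof tacitly assumes, the only probabilistic tools needed are Markov's inequality, the law of large numbers and the central limit theorem. One moment bound handles both the score and the density estimate. A separate, standard net argument extends the theorem to storage rules that depend on the responses.

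**Keywords** Composite quantile regression · Distributed system · One-step estimator · Pilot sample · Asymptotic normality

## 1 Introduction

### 1.1 Background

Composite quantile regression (CQR), due to Zou and Yuan (2008), estimates a regression slope by pooling the check losses of several quantile levels. When the data are divided among workers by time, place or covariate value, no single worker need be representative. Jin, Hao and Chen (2025), hereafter JHC, therefore draw a small pilot sample across the workers, fit CQR to it, and make one Newton-type update. Their Theorem 1 asserts that this recovers full-sample efficiency.

The difficulty in proving this is that the update evaluates a discontinuous score at an estimate computed from part of the same data.

### 1.2 Related works

The classical treatment linearizes the score uniformly near the true parameter (Bahadur 1966; Bickel 1975). Chen et al. (2019) analyse a smoothed update for distributed quantile regression. Updates from a preliminary sample of size much larger than $\sqrt N$ are studied in smooth models by Kutoyants and Motrunich (2016) and Su and Wang (2024). Wu and Shi (2026) give error bounds for a different distributed CQR procedure. Pan et al. (2022) proposed pilot sampling and one-step updating for a single quantile; we have not been able to consult their proof.

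The closest argument to ours is that of JHC. It rests on four outside ingredients:

- the linear expansion of the full-sample CQR estimator;
- the limit theorem of Zou and Yuan (2008), applied to the pilot;
- a technique of Li et al. (2015), for the pilot's contribution to the score;
- a theorem on kernel estimators from Jiang (2010).

We keep JHC's separation of pilot from non-pilot observations and their conditional variance bound for the latter. That bound is the usual sample-splitting argument (Schick 1986; Chernozhukov et al. 2018). Our proof of the pilot rate is a variant of localization by monotonicity or convexity (Jurečková 1977; Pollard 1991).

### 1.3 Motivations and contributions

Our starting point is that no cancellation is needed among the pilot observations. An estimation error of order $n^{-1/2}$ changes about $\sqrt n$ residual signs in the pilot. Since $\sqrt n=o(\sqrt N)$, these changes can simply be counted. This leads to three results, under the conditions of Sect. 3.2.

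1. **A short proof.** For a pilot selected independently of the errors, we prove the corrected theorem without any of the four ingredients above. The proof uses no covering argument, exponential inequality or empirical process theorem.
2. **Necessary corrections.** The printed statement cannot be proved, because it fails in three ways. The bias condition we add is necessary and sufficient for a simple random pilot, a positive density and a nonrandom bandwidth in the allowed range. It holds whenever the density is twice differentiable at the quantiles.
3. **Arbitrary storage.** The independence requirement can be dropped. This extension alone uses Bahadur's net argument, and we claim no novelty for its method.

Section 2 fixes the model and the sampling scheme, Sect. 3 states the results, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Standard composite quantile regression

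Let $(X_i,Y_i)$, $1\le i\le N$, be i.i.d. with

$$Y_i=X_i^{\mathrm T}\beta+\varepsilon_i,\qquad X_i\in\mathbb R^p .$$

The error $\varepsilon_i$ is independent of $X_i$ and has distribution function $F$ and density $f$. Fix $p$ and levels $0<\tau_1<\dots<\tau_M<1$, and let $b_m=F^{-1}(\tau_m)$. With $\rho_\tau(x)=x\{\tau-I(x<0)\}$, a CQR estimator minimizes

$$\sum_i\sum_{m=1}^M\rho_{\tau_m}(Y_i-a_m-X_i^{\mathrm T}\gamma)\tag{1}$$

over $(a_1,\dots,a_M,\gamma)$. Put

$$C=E(X_1X_1^{\mathrm T}),\qquad s=\sum_m f(b_m),\qquad \xi_i=\sum_m\{\tau_m-I(\varepsilon_i<b_m)\}.$$

The asymptotic covariance found by Zou and Yuan (2008) for the slope is

$$\Sigma=\frac{\operatorname{Var}(\xi_1)}{s^2}\,C^{-1}
=\frac{\sum_{m,m'}\min(\tau_m,\tau_{m'})\{1-\max(\tau_m,\tau_{m'})\}}{s^2}\,C^{-1}.$$

### 2.2 Distributed data and the pilot sample

The observations are divided among $J$ workers, with $n_k$ on worker $k$. The division may depend on the data, and $J$ is unrestricted.

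Following JHC, draw counts $(\tilde n_1,\dots,\tilde n_J)$ from the multinomial distribution with $n$ trials and probabilities $n_k/N$. Worker $k$ shuffles its records and sends the first $\tilde n_k$. JHC leave the case $\tilde n_k>n_k$ undefined; we let the worker cycle through its list again. Write $\mathcal P$ for the resulting list of $n$ indices. Sums over $\mathcal P$ count any repeats.

We need two facts about this scheme. For every $i$, and for every square-integrable $\phi_i=\phi(X_i,\varepsilon_i)$,

$$P(i\in\mathcal P\mid\text{data})\le \frac nN,\qquad
E\Big(\frac1n\sum_{i\in\mathcal P}\phi_i-E\phi_1\Big)^2\le\frac{2E\phi_1^2}{n}.\tag{2}$$

To see this, suppose first that the workers sampled with replacement. The pilot would then be $n$ independent uniform draws from all $N$ records. Each index would appear $n/N$ times on average, and the mean square in (2) would be at most $(1/n+1/N)E\phi_1^2$. Given the data, the division and the counts, the actual scheme gives every pilot sum the same mean and no larger variance. This proves (2).

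## 3 One-step upgraded pilot composite quantile regression

### 3.1 One-step upgraded pilot estimator

Let $(\hat b_1,\dots,\hat b_M,\hat\beta_{\mathcal P})$ be any minimizer of (1) over the pilot, chosen as a measurable function of the pilot. Set $\hat\varepsilon_i=Y_i-X_i^{\mathrm T}\hat\beta_{\mathcal P}$. For a kernel $K$ and bandwidth $h$, write $K_h(x)=K(x/h)/h$ and

$$\hat C=\frac1N\sum_{i=1}^N X_iX_i^{\mathrm T},\qquad
\hat s=\frac1N\sum_{i=1}^N\sum_m K_h(\hat\varepsilon_i-\hat b_m),\qquad
\hat U=\frac1N\sum_{i=1}^N X_i\sum_m\{\tau_m-I(\hat\varepsilon_i<\hat b_m)\}.$$

The estimator is

$$\hat\beta^{(1)}=\hat\beta_{\mathcal P}+(\hat s\hat C)^{-1}\hat U,\tag{3}$$

defined arbitrarily if $\hat s\hat C$ is singular. Equation (7) of JHC has $-\hat U$ in place of $\hat U$.

### 3.2 Theoretical results

We use the following conditions.

**(A1)** $C$ is positive definite and $E\|X_1\|^3<\infty$.

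**(A2)** $EX_1=0$, and $f$ has a bounded derivative.

**(A3)** $f(b_m)>0$ for each $m$.

**(A4)** $K$ is symmetric with bounded derivative, $\int K=1$ and $\int|x|^3|K(x)|\,dx<\infty$. The bandwidth may depend on the pilot. Both $h/h_0$ and $h_0/h$ are $O_p(1)$ for a nonrandom sequence $h_0$ with $n^{-1/2}\le h_0=O(N^{-1/5})$.

**(A5)** $n/\sqrt N\to\infty$ and $n/N\to0$.

**(A6)** $(\mathcal P,X_1,\dots,X_N)$ is independent of $(\varepsilon_1,\dots,\varepsilon_N)$.

**Remark 1** These conditions compare with those of JHC as follows.

- JHC assume finite covariate moments, and their Lemma 2 uses the third.
- Centring is contained in their (A2). The left side of the limit displayed there tends to $\frac12f(a)E(v+X_1^{\mathrm T}u)^2$, while the right side has no cross term.
- They write $h=O(N^{-1/5})$, but their proof uses this as the exact order. That is the case $h_0=N^{-1/5}$ of (A4).
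- Our (A5) is weaker than theirs, which requires $n/N^{4/5}\to0$.
- Their Lemma 2 tacitly uses (A6), since it treats the non-pilot errors as independent draws from $F$ given the covariates and the pilot. The condition holds for all three storage rules in their simulations, and for a simple random pilot under any storage. Proposition 2 removes it.

Define the kernel bias

$$B(h)=\sum_m\int K(x)\{f(b_m+hx)-f(b_m)\}\,dx .$$

**Theorem 1** *Under (A1)–(A6), $\hat s\to s$ in probability and*

$$\sqrt N(\hat\beta^{(1)}-\beta)=\frac{C^{-1}}{s\sqrt N}\sum_{i=1}^N X_i\xi_i+\frac{B(h)}{\hat s}\sqrt N(\hat\beta_{\mathcal P}-\beta)+o_p(1).\tag{4}$$

*If also*

$$B(h)=o_p\big(\sqrt{n/N}\big),\tag{B}$$

*then*

$$\sqrt N(\hat\beta^{(1)}-\beta)\xrightarrow{d}N(0,\Sigma).\tag{5}$$

**Remark 2** By (A2), the symmetry of $K$ and dominated convergence, $B(h)=o(h)$ as $h\to0$. By (A5), $N^{-1/4}=o(\sqrt{n/N})$. Hence each of the following implies (B):

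1. $f(b_m+x)+f(b_m-x)-2f(b_m)=O(|x|^{5/4})$ as $x\to0$, for each $m$. Symmetry then gives $B(h)=O(h^{5/4})=O_p(N^{-1/4})$. This case applies whenever every $f''(b_m)$ exists.
2. $N^{3/5}=O(n)$.
3. $h_0=O(N^{-1/4})$.

JHC's Lemma 1 takes the bias to be $O(h^2)$. That does not follow from their assumptions, but it does imply (B). So (B) excludes no case that their argument covers.

The next result shows that each correction is needed.

**Proposition 1** *Assume (A1)–(A3) and (A5). Let $J=1$, so that the pilot is a simple random sample. Let $f$ be positive everywhere and $h$ be nonrandom.*

*(a) Under (A4), the estimator $\tilde\beta$ with JHC's printed sign satisfies $\sqrt N\|\tilde\beta-\beta\|\to\infty$ in probability.*

*(b) Under (A4), the limit (5) holds if and only if (B) does. Moreover, $\sqrt N\|\hat\beta^{(1)}-\beta\|\to\infty$ in probability when $K$ is Gaussian and*

$$M=1,\quad \tau_1=\tfrac12,\quad f(x)\propto(1+|x|^{9/8})e^{-x^2},\quad h=N^{-1/5},\quad n=\lfloor\sqrt N\log N\rfloor .$$

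*This example meets all of JHC's stated conditions.*

*(c) The same divergence occurs when $K$ is Gaussian, $M=1$, $\tau_1=1/2$, $n$ is odd and $h=N^{-2}$.*

**Proposition 2** *Theorem 1 remains true without (A6), for every storage rule and every number of workers.*

## 4 Conclusion

With the sign corrected and (A1)–(A5) and (B) in force, the one-step pilot estimator has the limit law of full-sample CQR. Under (A6), the proof reduces to a first-moment bound inside the pilot and a second-moment bound outside it. For the bandwidth and pilot size that JHC recommend, a bounded first derivative of the error density is not enough. A second derivative at the quantiles suffices.

## Appendix

Write

$$A_i=1+\|X_i\|,\qquad u_{im}=\varepsilon_i-b_m,\qquad Z_{im}=(e_m^{\mathrm T},X_i^{\mathrm T})^{\mathrm T},$$

where $e_m$ is the $m$th coordinate vector of $\mathbb R^M$. Let $\Delta=\hat\beta_{\mathcal P}-\beta$ and $\hat t=(\hat b_1-b_1,\dots,\hat b_M-b_M,\Delta^{\mathrm T})^{\mathrm T}$. Then $\|Z_{im}\|\le A_i$ and $\hat\varepsilon_i-\hat b_m=u_{im}-Z_{im}^{\mathrm T}\hat t$.

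The density $f$ is Lipschitz, hence bounded, and uniformly in $x$,

$$F(b_m+x)-\tau_m=f(b_m)x+O(x^2).\tag{6}$$

Constants $c$ may change from line to line. Constants $c_D$ may also depend on the number $D$ introduced below.

### A.1 Two lemmas

**Lemma 1** *Under (A1)–(A3) and (A5), $\hat t=O_p(n^{-1/2})$.*

*Proof.* As a function of the parameter error $t$, the pilot loss divided by $n$ is convex, with subgradient

$$\Psi(t)=\frac1n\sum_{i\in\mathcal P}\sum_m Z_{im}\{I(u_{im}<Z_{im}^{\mathrm T}t)-\tau_m\}.$$

Since $\hat t$ is a minimizer, $\Psi(t)^{\mathrm T}\hat t\le\Psi(t)^{\mathrm T}t$ for every $t$.

The matrix $H=\sum_mf(b_m)E(Z_{1m}Z_{1m}^{\mathrm T})=\operatorname{diag}\{f(b_1),\dots,f(b_M),sC\}$ is positive definite. By (2) and (6), for each fixed $t$,

$$E\|\Psi(t)-Ht\|_1^2\le c\,(n^{-1}+\|t\|^4).$$

Let $r=D/\sqrt n$, and consider the $2(M+p)$ points $t$ for which $Ht$ is $\pm r$ times a coordinate vector. By Markov's inequality, all of them satisfy $\|\Psi(t)-Ht\|_1\le r/2$ with probability at least $1-c(D^{-2}+D^2/n)$. On that event, choose the point with $(Ht)^{\mathrm T}\hat t=r\|\hat t\|_\infty$. Then

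$$\tfrac r2\|\hat t\|_\infty\le\Psi(t)^{\mathrm T}\hat t\le\Psi(t)^{\mathrm T}t\le\tfrac32r^2\|H^{-1}\|.$$

So $\|\hat t\|_\infty\le3\|H^{-1}\|D/\sqrt n$. Taking $D$ large proves the lemma. ∎

For a scalar or vector function $g_i(\eta)=g(X_i,\varepsilon_i,\eta)$, write $\bar g_i(\eta)=\int g(X_i,x,\eta)f(x)\,dx$.

**Lemma 2** *Assume (A6). Let $\hat\eta$ be a function of the pilot, and suppose that $\|g_i(\eta)\|\le G_i=G(X_i,\varepsilon_i)$ for all $\eta$ in a nonrandom set $T$. Then*

$$E\Big[I(\hat\eta\in T)\,\Big\|\sum_{i=1}^N\{g_i(\hat\eta)-\bar g_i(\hat\eta)\}\Big\|\Big]\le2n\,EG_1+(N\,EG_1^2)^{1/2}.$$

*Proof.* On $\{\hat\eta\in T\}$, the $i$th term has norm at most $G_i+E(G_i\mid X_i)$. By the first part of (2), the pilot terms contribute at most $2nEG_1$.

Now condition on $\mathcal P$, all covariates and the pilot errors. This fixes $\hat\eta$. By (A6), the remaining terms are independent and centred, and on $\{\hat\eta\in T\}$ their second moments are at most $E(G_i^2\mid X_i)$. Their sum, multiplied by $I(\hat\eta\in T)$, therefore has second moment at most $NEG_1^2$. ∎

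### A.2 Proof of Theorem 1

Fix $D\ge1$, and put

$$r=D/\sqrt n,\qquad T=\{(t,w):\|t\|\le r,\ h_0/D\le w\le Dh_0\}.$$

By Lemma 1 and (A4), $\limsup_N P\{(\hat t,h)\notin T\}\to0$ as $D\to\infty$. It therefore suffices to bound the remainders on $\{(\hat t,h)\in T\}$. We apply Lemma 2 twice for each $m$.

**Step 1: the score.** Take

$$g_i(t)=X_i\{I(u_{im}<Z_{im}^{\mathrm T}t)-I(u_{im}<0)\},\qquad G_i=A_iI(|u_{im}|\le A_ir).$$

Then $EG_1\le EG_1^2\le2r\|f\|_\infty EA_1^3$, so Lemma 2 gives

$$\sum_i\{g_i(\hat t)-\bar g_i(\hat t)\}=O_p(\sqrt n+\sqrt N\,n^{-1/4})=o_p(\sqrt N).\tag{7}$$

By (6),

$$\sum_i\bar g_i(\hat t)=f(b_m)\Big\{N\hat C\Delta+(\hat b_m-b_m)\sum_iX_i\Big\}+O\Big(\|\hat t\|^2\sum_iA_i^3\Big).$$

The intercept term is $O_p(\sqrt{N/n})$ because $EX_1=0$, and the last term is $O_p(N/n)$. Both are $o_p(\sqrt N)$ by (A5). Summing over $m$, with $U=N^{-1}\sum_iX_i\xi_i$, we obtain

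$$\hat U=U-s\hat C\Delta+o_p(N^{-1/2}).\tag{8}$$

**Step 2: the density.** Let $L=\sup|K'|$. For $x\ge0$ we have $|K|\ge|K(x)|/2$ on $[x,\,x+|K(x)|/(2L)]$. Thus $(1+x)^3K(x)^2\le4L\int(1+|y|)^3|K(y)|\,dy$, and by symmetry

$$|K(x)|\le c\,(1+|x|)^{-3/2}\quad\text{for all }x.\tag{9}$$

We may therefore take

$$g_i(t,w)=K_w(u_{im}-Z_{im}^{\mathrm T}t),\qquad
G_i=\frac{c_D}{h_0}\Big\{1+\frac{(|u_{im}|-A_ir)_+}{h_0}\Big\}^{-3/2}.$$

Integrating over $u_{1m}$ gives $EG_1\le c_D\|f\|_\infty(4+2rEA_1/h_0)=O(1)$, since $r/h_0\le D$. Also $G_1\le c_D/h_0\le c_D\sqrt n$, so $EG_1^2=O(\sqrt n)$. Lemma 2 gives

$$\sum_i\{g_i(\hat t,h)-\bar g_i(\hat t,h)\}=O_p(n+\sqrt N\,n^{1/4})=o_p(\sqrt{nN}).\tag{10}$$

Since $f$ is Lipschitz,

$$\bar g_i(\hat t,h)=\int K(x)f(b_m+Z_{im}^{\mathrm T}\hat t+hx)\,dx=\int K(x)f(b_m+hx)\,dx+O(A_i\|\hat t\|).$$

The last term averages to $O_p(n^{-1/2})$, which is $o_p(\sqrt{n/N})$ by (A5). Summing over $m$ yields

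$$\hat s=s+B(h)+o_p(\sqrt{n/N}).\tag{11}$$

As $|B(h)|\le ch$, it follows that $\hat s\to s>0$ in probability.

**Step 3: the update.** We have $\hat C\to C$ in probability. Substituting (8) into (3) gives

$$\hat\beta^{(1)}-\beta=(\hat s\hat C)^{-1}U+\frac{\hat s-s}{\hat s}\,\Delta+o_p(N^{-1/2}).$$

By the central limit theorem, $\sqrt N\,U\xrightarrow{d}N(0,\operatorname{Var}(\xi_1)C)$. Together with (11) and $\Delta=O_p(n^{-1/2})$, this proves (4). Under (B), the second term on the right of (4) is $o_p(1)$, and (5) follows. ∎

### A.3 Proof of Proposition 1

For these negative results only, we use Theorem 2.1 of Zou and Yuan (2008). It states that the CQR slope from $n$ observations, centred at $\beta$ and multiplied by $\sqrt n$, tends to $N(0,\Sigma)$. Its hypotheses are a positive density and the two design limits that JHC adopt in their (A1) and (A2).

For i.i.d. covariates satisfying our (A1) and (A2), these limits hold almost surely by the strong law. When $J=1$, the pilot is an i.i.d. sample. Hence $\sqrt n\,\Delta\xrightarrow{d}N(0,\Sigma)$, a law with no atom at zero.

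(a) By (4), $\hat\beta^{(1)}-\beta=o_p(n^{-1/2})$. Since $\tilde\beta=2\hat\beta_{\mathcal P}-\hat\beta^{(1)}$, we get $\tilde\beta-\beta=2\Delta+o_p(n^{-1/2})$. The claim follows because $N/n\to\infty$.

(b) Sufficiency is Theorem 1. If (B) fails, then along a subsequence $\sqrt{N/n}\,B(h)/s\to\lambda\ne0$, where $\lambda$ may be infinite.

If $\lambda$ is infinite, (4) shows that $\sqrt N\|\hat\beta^{(1)}-\beta\|\to\infty$ in probability along the subsequence. If $\lambda$ is finite, delete the pilot terms from the sum in (4), at a cost of $O_p(\sqrt{n/N})$. The remaining sum is independent of $\Delta$, so the limit is $N(0,(1+\lambda^2)\Sigma)$. In both cases (5) fails.

In the example, $f$ is symmetric and positive and has a bounded derivative, and $b_1=0$. By dominated convergence,

$$B(h)/h^{9/8}\to f(0)\int|x|^{9/8}K(x)\,dx>0 .$$

So $\sqrt{N/n}\,B(h)$ has exact order $N^{1/40}/\sqrt{\log N}$, and $\lambda=\infty$ along the whole sequence.

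(c) Here $\hat b_1$ is the median of an odd number of pilot residuals, so it equals one of them. Hence $\hat s\ge K(0)/(Nh)\to\infty$. Step 1 does not involve $h$ and gives $\hat U=O_p(n^{-1/2})$. Therefore $\hat\beta^{(1)}-\beta=\Delta+o_p(n^{-1/2})$, and the claim follows as in (a). ∎

### A.4 Proof of Proposition 2

Condition (A6) was used only to obtain the $o_p$ bounds in (7) and (10). We show that these bounds hold uniformly over $T$, a statement that involves neither the storage nor the pilot.

Condition on the covariates. We may assume that $\max_iA_i\le N^{1/3}$ and $\sum_iA_i^3\le2NEA_1^3$, an event whose probability tends to one. For independent $V_i$ with $|V_i|\le a$ and $\sum_i EV_i^2\le v$, Bernstein's inequality states that

$$P\Big\{\Big|\sum_i(V_i-EV_i)\Big|>x\Big\}\le2\exp\Big(-\frac{x^2}{2v+4ax/3}\Big).$$

The maximum of $N^{O(1)}$ such centred sums is therefore $O_p(\sqrt{v\log N}+a\log N)$. Take an $N^{-5}$-net of $T$ with $N^{O(1)}$ points.

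*The score.* Each coordinate of $g_i$ has $a=N^{1/3}$ and $v=O(Nr)$. Since $r=o(N^{-1/4})$, the maximum over the net is $o_p(\sqrt N)$.

Moving at most $N^{-5}$ from a net point $t$ changes $g_i$ by at most

$$V_i=A_iI(|u_{im}-Z_{im}^{\mathrm T}t|\le A_iN^{-5}),$$

and changes $\bar g_i$ by at most $EV_i$. These variables have $a=N^{1/3}$ and $\sum_i EV_i\le\sum_i EV_i^2=O(1)$. The total change is thus $O_p(N^{1/3}\log N)=o_p(\sqrt N)$, uniformly over the net.

*The density.* Here $a=O(\sqrt n)$ and $v=O(N\sqrt n)$, so the maximum over the net is $o_p(\sqrt{nN})$.

For $\kappa\in[1/2,2]$ we have $|K(x)-K(\kappa x)|\le c|\kappa-1|^{1/2}$. This follows from the Lipschitz bound when $|x|\le|\kappa-1|^{-1/2}$, and from (9) otherwise. Combine it with the Lipschitz bound in $t$, using $h_0\ge N^{-1/2}$ and $A_i\le N^{1/3}$. Moving $(t,w)$ by at most $N^{-5}$ within $T$ then changes each $g_i$ and $\bar g_i$ by $O(1/N)$, so the total change is $O(1)$.

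Both bounds hold uniformly, and the rest of Sect. A.2 applies unchanged. ∎
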